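# A Sharp Threshold for Output Sparsity in Private and Non-private Sparse Learning with Heavy-tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for sparse learning compete with the best $s$-sparse vector but return $k>s$ nonzero entries, where $k/s$ grows with the condition number $\kappa$. This relaxation is usually seen as the price of polynomial time. We show that it is also a statistical necessity, and that the threshold is exactly $k=\kappa s$.

We consider convex losses whose gradient coordinates have bounded $(1+v)$-th moments, $v\in(0,1]$. For every fixed $\kappa$, and every $k$ outside an arbitrarily narrow relative window around $\kappa s$, we determine the minimax excess risk up to logarithmic factors. We do so without privacy, under approximate differential privacy (DP), and under pure DP. Below the threshold, every learner needs $s$ times more samples than an efficient learner needs above it, whatever its running time. Under approximate DP the factor is $\sqrt s$, and below the threshold approximate DP is no better than pure DP. The same threshold governs rank-$s$ learning of $d\times d$ matrices, where the non-private sample complexity jumps by a factor of $sd$.

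## 1 Introduction

Sparse learning asks for a model with few nonzero parameters whose population risk is close to that of the best $s$-sparse model. It is a standard way to avoid a polynomial dependence on the dimension $d$. This matters especially under differential privacy and with heavy-tailed data, since both make high dimension more expensive.

[Tao *et al.*, 2022] studied the problem when each gradient coordinate has only a $(1+v)$-th moment. Their $(\epsilon,\delta)$-DP algorithm has error $\widetilde O\big(s^{\frac{1+2v}{1+v}}(n\epsilon)^{-\frac{2v}{1+v}}\big)$, and their lower bound is smaller by a factor of $s$. The algorithm also leaves the constraint set: it returns $O(\kappa^2s)$ nonzero entries, where $\kappa$ is the ratio of smoothness to strong convexity.

Such relaxations are common throughout sparse optimization, and the usual explanation is that searching over supports is computationally hard. On that explanation, a learner with unlimited time should be able to return a much sparser model at the same statistical cost. This raises the following question.

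*How many samples does it take to compete with the best $s$-sparse model when the output may have only $k$ nonzero entries?*

Let $\mu$ be the strong convexity parameter and $\sigma^{1+v}$ the moment bound. Fix $\kappa$ and any small $\eta>0$. We show that the minimax excess risk is

$$\widetilde\Theta\Big(\frac{s\sigma^2}{\mu}\Big(\frac Hn\Big)^{\frac{2v}{1+v}}\Big),$$

with $H$ as follows.

| Output sparsity | No privacy | $(\epsilon,\delta)$-DP | $\epsilon$-DP |
|---|---|---|---|
| $2s\le k\le(1-\eta)\kappa s$ | $s$ | $s/\epsilon$ | $s/\epsilon$ |
| $k\ge(1+\eta)\kappa s$ | $1$ | $\sqrt s/\epsilon$ | $s/\epsilon$ |

Our contributions are the following.

- We prove an unconditional lower bound for every $k\le(1-\eta)\kappa s$. With finite variance and no privacy, it replaces the familiar rate $s/n$ by $s^2/n$. We match it with an $\epsilon$-DP algorithm. Both bounds extend to $s\le k<2s$, where the error gains a factor $k/(k-s)$ until it reaches a slow rate.

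- For every $k\ge(1+\eta)\kappa s$ we give efficient learners that attain the non-private and $(\epsilon,\delta)$-DP entries of the second row, and we prove matching lower bounds. So for fixed $\kappa$ the rate of [Tao *et al.*, 2022] has the right power of $s$. That rate is attainable with $(1+\eta)\kappa s$ nonzero entries and is not attainable with $(1-\eta)\kappa s$.

- We prove the same threshold for rank constraints. For example, let $\kappa=3$ and $v=1$, and compete with the best rank-one $d\times d$ matrix. Rank-two outputs have minimax error $\widetilde\Theta(d/n)$, while rank-four outputs have minimax error $\widetilde\Theta(1/n)$.

All proofs are in the appendices.

## 2 Related Work

Private convex optimization with heavy-tailed gradients was studied in [Wang *et al.*, 2020; Kamath *et al.*, 2022]. Near-optimal rates for dense problems are now known under approximate DP [Asi *et al.*, 2024] and pure DP [Lowy, 2026]. For sparse problems, [Cai *et al.*, 2021] and [Gu and Cai, 2026] treat estimation and support recovery in light-tailed models with a sparse true parameter. The works closest to our setting are [Hu *et al.*, 2022] and [Tao *et al.*, 2022]. Their lower bounds come from mean estimation, where the output sparsity plays no role.

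Without noise, hard thresholding needs $O(\kappa^2s)$ nonzero entries [Jain *et al.*, 2014]. [Axiotis and Sviridenko, 2021; 2022] reduced this to $O(\kappa s)$ and conjectured that polynomial time allows no smaller power of $\kappa$. [Lin *et al.*, 2026] proved that conjecture for least squares under a Small-Set Expansion hypothesis. Our lower bound is incomparable with theirs. It concerns general convex losses, but it bounds samples, needs no hypothesis, and has the exact constant. We know of no earlier statistical lower bound with a threshold in $k/(\kappa s)$. Remarks 1–4 give the sources of our techniques.

## 3 Preliminaries

Throughout, $0<\epsilon\le1$, $0<\eta\le1/2$, $1\le s\le k\le d$, and $p=1+v$ with $v\in(0,1]$. The norm $\|\cdot\|$ is Euclidean.

**Definition 1** (Differential Privacy). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(X)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(X')\in E)+\delta$ for all events $E$ and all datasets $X,X'$ that differ in one record. The case $\delta=0$ is called $\epsilon$-DP.

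**Lemma 1** (Composition and Group Privacy [Dwork and Roth, 2014]). An adaptive composition of $s$ mechanisms, each $\epsilon_0$-DP with $\epsilon_0=\epsilon/(2\sqrt{2s\log(2/\delta)})$, is $(\epsilon,\delta)$-DP. On datasets that differ in $Z$ records, an $(\epsilon,\delta)$-DP algorithm satisfies the inequality of Definition 1 with parameters $(Z\epsilon,\,Ze^{Z\epsilon}\delta)$.

**Definition 2** (Private Vote). Split the data into $B$ disjoint blocks, and fix finite sets of candidates and challengers. Using only its own records, each block approves or rejects each candidate–challenger pair. The score of a candidate is the minimum, over challengers, of the number of approving blocks. An *$\epsilon_0$-vote* selects a candidate with probability proportional to $\exp(\epsilon_0\cdot\mathrm{score}/2)$.

Scores have sensitivity one, so an $\epsilon_0$-vote is $\epsilon_0$-DP [McSherry and Talwar, 2007].

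**Assumption 1.** The losses $\ell(\cdot,x)$ are convex and differentiable on $\mathbb R^d$. The population risk $L(w)=\mathbb E_{x\sim\mathcal D}\,\ell(w,x)$ is finite, and $\nabla L=\mathbb E\nabla\ell$. Moreover:

1. $L$ is $\mu$-strongly convex and $\gamma$-smooth, with $\kappa=\gamma/\mu>1$.
2. $\mathbb E|\nabla_j\ell(w,x)-\nabla_jL(w)|^p\le\sigma^p$ for all $w$ and $j$.
3. $\|\nabla L(0)\|_\infty\le G$, where $G\ge\sigma$.

We use central moments because a strongly convex risk has unbounded gradients. The sparse setting of [Tao *et al.*, 2022] imposes restricted smoothness on each loss, whereas we impose smoothness only on $L$. Remarks 2 and 3 return to these differences.

**Definition 3** (Minimax Error). Let $w^*$ minimize $L$ over $s$-sparse vectors, and put $\mathrm{err}(w)=L(w)-L(w^*)$. We do not assume $\nabla L(w^*)=0$. A learner knows $\ell$ and all parameters, and receives $n$ i.i.d. records. In each privacy model, $\mathcal E_k$ is the infimum of those $\alpha$ for which some learner with $k$-sparse outputs has $\mathrm{err}\le\alpha$ with probability at least $0.99$ on every problem satisfying Assumption 1.

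We write

$$\lambda(H)=\sigma\min\{1,H/n\}^{v/p}.$$

A tilde hides polylogarithmic factors in $d,n,\kappa,G/\sigma,1/\eta,1/\delta$ and $1/\xi$, where $\xi$ is a failure probability. The letters $c,C$ denote positive absolute constants, and subscripts indicate permitted dependence.

## 4 Sparse Learning below the Threshold

Algorithm 1 looks for a sparse vector that beats every $s$-sparse challenger even after paying for the uncertainty in the comparison. Such a vector exists for the following reason. If a distant challenger nearly ties with the best one, then strong convexity makes it profitable to move part of the way toward that challenger. Define

$$k'=\min\{k,2s\},\qquad \Gamma=1+\kappa\,\frac{2s-k'}{k'-s},$$

with $\Gamma=\infty$ if $k=s$. Note that $\Gamma=1$ for $k\ge2s$.

**Algorithm 1** Private Sparse Tournament

1. Form $B=\lceil C(s\log(2dn\kappa G/\sigma)+\log(1/\xi))/\epsilon\rceil$ blocks of size $N=\lfloor n/B\rfloor$. Let $L_i$ be the average loss on block $i$.
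2. Set $\lambda_0=40\sigma N^{-v/p}$, $R=\sqrt s\,G/\mu$, $h=\frac R{200\kappa}\big(\frac\sigma{nG}\big)^2$ and $\alpha=\frac{s\lambda_0}\mu\min\{37\Gamma\lambda_0,5G\}$.
3. Let the challengers $\mathcal Z$ be a smallest $h$-net within $\{z:\|z\|_0\le s,\ \|z\|\le R\}$. Let the candidates $\mathcal C$ be a smallest $h$-net within $\{w:\|w\|_0\le k',\ \|w\|\le2R\}$.
4. Return the winner of the $\epsilon$-vote in which block $i$ approves $(w,z)$ if $L_i(w)-L_i(z)+\lambda_0\|w-z\|_1\le\alpha$.

**Theorem 1.** Let $n\ge B$. Algorithm 1 is $\epsilon$-DP and its output $\widehat w$ is $k$-sparse. Under Assumption 1, with probability at least $1-\xi$,

$$\mathrm{err}(\widehat w)\le C\,\frac{s\lambda(B)}\mu\min\{\Gamma\lambda(B),G\},\qquad B=\widetilde O(s/\epsilon).$$

**Remark 1.** Mixing two models to obtain a fast rate is the idea of star aggregation [Audibert, 2007]. Median-of-means versions appear in [Mendelson, 2015], and private tournaments for heavy-tailed means appear in [Kamath *et al.*, 2020]. Algorithm 1 takes time exponential in $s$.

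The next theorem is the central result of the paper.

**Theorem 2** (Lower Bound below the Threshold). Let $s\le k\le(1-\eta)\kappa s$ and $G\ge\sigma/\eta$. Suppose that $d\ge C_\eta k$ and

$$H_0:=\frac{s\log(d/k)}{\log(2k/s)}\ge C_\eta .$$

There is a loss such that every learner with $k$-sparse outputs, on some distribution satisfying Assumption 1, has

$$\mathrm{err}(\widehat w)\ge c_\eta\,\frac{s\lambda(H)}\mu\min\Big\{\frac k{k-s}\lambda(H),\ G\Big\}$$

with probability at least $1/2$, where $H=H_0$. For $(\epsilon,\delta)$-DP learners with $\delta\le\eta\epsilon/100$, the same statement holds with $H=H_0/\epsilon$.

The location of the threshold has a simple explanation. In the hard instance, the risk has slope $-b$ in every coordinate at the origin. It has curvature $\mu$ toward one hidden $s$-sparse point, which therefore gains $sb^2/(2\mu)$. On any support the learner can find, the curvature near the origin is effectively $\gamma$, so $k$ coordinates gain about $kb^2/(2\gamma)$. The two gains are equal at $k=\kappa s$.

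**Remark 2.** Losses indexed by random subsets of a code were used by [Feldman, 2016] against empirical risk minimization. Our construction defeats every learner with sparse outputs. We also use the dilution of [Barber and Duchi, 2014] and the resampling reduction of [Bassily *et al.*, 2019]. The private case is related to lower bounds for private selection [Steinke and Ullman, 2017].

When $n\le c_\eta H$, the construction needs no dilution. Each loss is then $\gamma$-smooth and $\mu$-strongly convex, and its gradient noise is bounded by $\sigma$ in every coordinate. So at error of order $s\sigma^2/\mu$, the lower bound also holds for smooth losses with bounded noise.

## 5 Sparse Learning above the Threshold

Algorithm 3 maintains an average of $s$-sparse vectors and controls both the risk of the average and the variance of its components. Sparsifying the average to $k$ entries costs $\gamma s/(2k)$ times that variance. Strong convexity pays for any coefficient below $\mu/2$, which again gives the threshold $k=\kappa s$.

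Set

$$\omega=\frac{\eta\mu}8,\qquad\mu'=\mu-\omega,\qquad\tau=\frac\omega\gamma,\qquad T=\Big\lceil\frac2\tau\log\frac{2nG}\sigma\Big\rceil,\qquad U=C\kappa G\sqrt{d/\eta}.$$

Let $\epsilon_0$ be as in Lemma 1 in the private case, and let $\epsilon_0=1$ otherwise. Split the data into $2T$ parts. Each part consists of $B=\lceil C\epsilon_0^{-1}\log(dTUn/(\sigma\xi))\rceil$ blocks of size $N=\lfloor n/(2TB)\rfloor$. Put $\lambda_0=40\sigma N^{-v/p}$ and $\Lambda=3\lambda_0$.

**Algorithm 2** $\mathrm{Top}(w,I)$, for $I\subseteq[d]$

1. Take an unused part of the data. For each of its blocks $i$, compute $y^i=\mu'w-\nabla L_i(w)$.
2. *Without privacy:* let $c_j=\mathrm{median}_i\,y^i_j$ for $j\in I$, and select the $\min\{s,|I|\}$ entries of largest magnitude.
3. *With privacy:* repeat the following $\min\{s,|I|\}$ times. Run an $\epsilon_0$-vote with candidates $(j,a)\in I\times(\lambda_0\mathbb Z\cap[-U,U])$ and challengers $j'\in I$. Block $i$ approves if $|y^i_j-a|\le2\lambda_0$ and $|y^i_{j'}|\le|a|+2\lambda_0$. For the winner $(j,a)$, select $j$, set $c_j=a$, and remove $j$ from $I$.
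4. Return the vector equal to $c_j$ on the selected coordinates and zero elsewhere.

**Algorithm 3** Average and Sparsify

1. Set $w_0=0$. For $t=0,\dots,T-1$, set $z_t=\mathrm{Top}(w_t,[d])/\mu'$ and $w_{t+1}=(1-\tau)w_t+\tau z_t$.
2. Partition $\mathrm{supp}(w_T)$ into at most $T$ sets of size at most $s$. On each such set $I$, define $\widetilde g_I=(\mu'w_T-\mathrm{Top}(w_T,I))_I$. Set $\widetilde g=0$ elsewhere.
3. Among $k$-sparse $y$ supported in $\mathrm{supp}(w_T)$, return a minimizer $\widehat w$ of
$$Q(y)=\langle\widetilde g,y-w_T\rangle+\frac\gamma2\|y-w_T\|^2+\Lambda\|y-w_T\|_1.$$

Since $Q$ is separable, the last step reduces to sorting. The running time is polynomial in $n,d,\kappa/\eta$ and $G/\sigma$.

**Theorem 3.** Let $k\ge(1+\eta)\kappa s$ and $n\ge2TB$. The private version of Algorithm 3 is $(\epsilon,\delta)$-DP. Under Assumption 1, either version satisfies

$$\mathrm{err}(\widehat w)\le C\,\frac{s\,\lambda(TB)^2}{\eta\mu}$$

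with probability at least $1-\xi$. Here $TB=\widetilde O(\kappa/\eta)$ without privacy, and $TB=\widetilde O(\kappa\sqrt s/(\eta\epsilon))$ with privacy.

**Remark 3.** Step 1 is a block Frank–Wolfe iteration in the style of [Allen-Zhu *et al.*, 2017]. Algorithm 2 is a voting form of the peeling used in [Cai *et al.*, 2021]. The analysis of Step 3 draws on randomized sparsification [Shalev-Shwartz *et al.*, 2010] and on the Boolean relaxation of [Pilanci *et al.*, 2015]. The proofs of Theorems 1 and 3 use curvature only on coordinate subspaces of dimension $O(s)$ and $O(Ts)$, respectively. Restricted strong convexity and smoothness at those levels therefore suffice.

**Theorem 4** (Lower Bound for All Outputs). For every $k\ge s$ we have $\mathcal E_k\ge c\,s\lambda(H)^2/\mu$. Here $H=1$ without privacy, $H=s/\epsilon$ under $\epsilon$-DP, and $H=\sqrt s/\epsilon$ under $(\epsilon,\delta)$-DP with $\delta\le\epsilon/(10\sqrt s)$.

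**Remark 4.** Theorem 4 follows from standard mean estimation arguments, namely packing and fingerprinting [Barber and Duchi, 2014; Bun *et al.*, 2017]. We include a proof for completeness.

Together, Theorems 1–4 give the main result.

**Theorem 5** (Sharp Threshold). Fix $\kappa>1$ and $\eta$, and allow hidden factors to depend on them. Suppose $G\ge\sigma/\eta$ and $d\ge C_{\kappa,\eta}s$. Under approximate DP, suppose $0<\delta\le\eta\epsilon/(100\sqrt s)$. In each case below, let $n$ exceed $H$ by a sufficiently large polylogarithmic factor.

1. If $s\le k\le(1-\eta)\kappa s$, then
$$\mathcal E_k=\widetilde\Theta\Big(\frac{s\lambda(H)}\mu\min\Big\{\frac k{k-s}\lambda(H),\,G\Big\}\Big),$$
where $H=s$ without privacy and $H=s/\epsilon$ under either form of DP.
2. If $k\ge(1+\eta)\kappa s$, then $\mathcal E_k=\widetilde\Theta(s\lambda(H)^2/\mu)$, where $H=1$ without privacy, $H=\sqrt s/\epsilon$ under $(\epsilon,\delta)$-DP, and $H=s/\epsilon$ under $\epsilon$-DP.

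**Remark 5.** For $2s\le k\le(1-\eta)\kappa s$, Theorems 1 and 2 match up to factors that are only logarithmic in $\kappa$. In the other ranges we have not optimized the polynomial dependence on $\kappa$. We also do not determine the rate when $k/(\kappa s)\to1$. The hard instances of Theorem 2 have exponentially long descriptions and are misspecified, in the sense that $\nabla L(w^*)\ne0$. We make no claim about least squares or about well-specified models.

## 6 Low-rank Learning with Heavy-tailed Data

Now let $w\in\mathbb R^{d\times d}$. Read $\|w\|_0$ as the rank, and read $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ as the nuclear, Frobenius and operator norms. Replace item 2 of Assumption 1 by

$$\mathbb E\|\nabla\ell(w,x)-\nabla L(w)\|_\infty^p\le\sigma^p.$$

The learner competes with the best matrix of rank at most $s$ and returns one of rank at most $k$.

**Theorem 6.** Under the conventions and conditions of Theorem 5, we have $\mathcal E_k=\widetilde\Theta(s\lambda(H)^2/\mu)$ in the following cases.

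1. If $2s\le k\le(1-\eta)\kappa s$, then $H=sd$ without privacy and $H=sd/\epsilon$ under either form of DP.
2. If $k\ge(1+\eta)\kappa s$, then $H=1$ without privacy.

Thus the output rank must exceed the target rank by a factor of $\kappa$, and no more, to make the non-private sample complexity polylogarithmic in the dimension.

## A Some Useful Results

The $s$-sparse vectors form a cone, so $\langle\nabla L(w^*),w^*\rangle=0$. Strong convexity and the bound $|\langle\nabla L(0),w^*\rangle|\le\sqrt s\,G\|w^*\|$ then give

$$\|w^*\|\le\sqrt s\,G/\mu,\qquad 0\le L(0)-L(w^*)\le sG^2/(2\mu).\tag{1}$$

**Lemma 2** (Block Means). Let $Y(x)$ be a real statistic with $\mathbb E|Y-\mathbb EY|^p\le a^p$. Call a block of $N$ records *good* for $Y$ if its mean is within $40aN^{-v/p}$ of $\mathbb EY$, and *bad* otherwise. With probability at least $1-e^{-B/100}$, at most $B/8$ of $B$ independent blocks are bad.

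*Proof.* Independent centered variables satisfy $\mathbb E|\sum_iY_i|^p\le2\sum_i\mathbb E|Y_i|^p$ [von Bahr and Esseen, 1965]. By Markov's inequality, a block is bad with probability at most $1/20$. Hoeffding's inequality finishes the proof. □

**Lemma 3** (Votes). Suppose an $\epsilon_0$-vote has $M$ candidates and one of them has score at least $3B/4$. Then the winner has score greater than $B/4$ with probability at least $1-Me^{-\epsilon_0B/4}$.

*Proof.* A candidate of score at most $B/4$ has at most $e^{-\epsilon_0B/4}$ times the weight of the best candidate. □

Our lower bounds use distributions that output an uninformative record $\bot$ with probability $1-q$. Suppose a random element of a normed space vanishes on $\bot$ and always has norm at most $\beta/q$. Then its central $L^p$ norm is at most $2\beta q^{-v/p}$. This equals $\sigma$ when

$$\beta=\sigma q^{v/p}/2.\tag{2}$$

**Lemma 4** (Resampling). Let $q=\min\{1,m/(10n\epsilon)\}$. For $X=(x_1,\dots,x_m)$, let $\mathcal D_X$ output $\bot$ with probability $1-q$ and a uniform entry of $X$ otherwise. Let $\mathcal M(X)$ be the output of an $(\epsilon,\delta)$-DP learner on $n$ draws from $\mathcal D_X$. If $X,X'$ differ in one entry and $0\le f\le f_{\max}$, then

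$$\mathbb Ef(\mathcal M(X))\le\sqrt{2\,\mathbb Ef(\mathcal M(X'))^2}+2f_{\max}\delta/\epsilon.$$

*Proof.* Draw the same sequence of indices and $\bot$ symbols in both experiments. The two samples differ in at most $Z\sim\mathrm{Bin}(n,q/m)$ records, and

$$\mathbb Ee^{2\epsilon Z}\le\exp\Big(\frac{e^{2\epsilon}-1}{10\epsilon}\Big)\le2.$$

Condition on the sequence. By group privacy, the conditional expectation of $f(\mathcal M(X))$ is at most $e^{\epsilon Z}$ times that of $f(\mathcal M(X'))$, plus $Ze^{\epsilon Z}\delta f_{\max}$. Now take expectations. Use Cauchy–Schwarz on the first term and $Ze^{\epsilon Z}\le e^{2\epsilon Z}/\epsilon$ on the second. □

## B Omitted Proofs in Section 4

### B.1 Proof of the Upper Bound

Define $J(w)=\max_{z\in\mathcal Z}\{L(w)-L(z)+2\lambda_0\|w-z\|_1\}$.

**Lemma 5.** Some $k'$-sparse $w$ with $\|w\|\le2R$ satisfies $J(w)\le\frac{s\lambda_0}\mu\min\{36\Gamma\lambda_0,4G\}$.

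*Proof.* Let $z^*$ minimize $L$ on $\mathcal Z$. Then $J(z^*)\le4\lambda_0\sqrt s\,R=4s\lambda_0G/\mu$. It remains to attain the other bound when $t=k'-s\ge1$.

Let $z'$ attain the maximum in $J(z^*)$. Put $\Delta=z'-z^*$ and $D=L(z')-L(z^*)\ge0$. By the triangle inequality, every $w$ satisfies

$$J(w)\le L(w)-L(z^*)+2\lambda_0\|w-z^*\|_1-D+2\lambda_0\|\Delta\|_1.\tag{3}$$

The vector $\Delta$ has at most $s$ nonzero entries outside $\mathrm{supp}(z^*)$. Pad them with zeros to a list of length $s$. Multiply a uniformly random $t$ of them by $s/t$, and set the others to zero. Leave the entries on $\mathrm{supp}(z^*)$ unchanged. The resulting vector $\widehat\Delta$ satisfies

$$\mathbb E\widehat\Delta=\Delta,\qquad\mathbb E\|\widehat\Delta\|_1=\|\Delta\|_1,\qquad\mathbb E\|\widehat\Delta-\Delta\|^2\le(s/t-1)\|\Delta\|^2.$$

Take $w=z^*+\phi\widehat\Delta$ with $\phi=1/(2\Gamma)$. This vector is $k'$-sparse. Since $\Gamma=1+\kappa(s/t-1)\ge s/t$, we also have $\|w\|\le R+\|\Delta\|/2\le2R$. Smoothness at $z^*+\phi\Delta$ and strong convexity on the segment $[z^*,z']$ give

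$$\mathbb EL(w)\le L(z^*)+\phi D-\frac{\mu\phi(1-\phi)}2\|\Delta\|^2+\frac{\gamma\phi^2}2\Big(\frac st-1\Big)\|\Delta\|^2=L(z^*)+\phi D-\frac\mu{8\Gamma}\|\Delta\|^2.$$

Substituting into (3) and using $\phi\le1/2$, we get

$$\mathbb EJ(w)\le3\lambda_0\sqrt{2s}\,\|\Delta\|-\frac\mu{8\Gamma}\|\Delta\|^2\le\frac{36\Gamma s\lambda_0^2}\mu.$$

Some realization of $w$ attains this bound. □

*Proof of Theorem 1.* The algorithm is a single $\epsilon$-vote, so it is $\epsilon$-DP.

We first bound the discretization error. For $2s$-sparse $w,w'$ of norm at most $2R$,

$$|L(w)-L(w')|\le(2\sqrt s\,G+2\gamma R)\|w-w'\|\le4\gamma R\|w-w'\|.$$

Since $\lambda_0\le40G$, moving to a nearest net point changes $L$ or $J$ by at most

$$164\gamma Rh\le\frac s\mu\Big(\frac\sigma n\Big)^2\le\frac{s\lambda_0}\mu\min\{\lambda_0,G\}.$$

By Lemma 5, some $w^\circ\in\mathcal C$ therefore has $J(w^\circ)\le\alpha$. By (1), $\min_{\mathcal Z}L\le L(w^*)+\alpha$.

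Next we analyze the vote. Integrating the gradient along a segment and applying Minkowski's inequality shows that $\ell(w,x)-\ell(z,x)$ has central $L^p$ norm at most $\sigma\|w-z\|_1$. Both nets have logarithmic size $O(s\log(2dn\kappa G/\sigma))$. By Lemma 2, with probability at least $1-\xi/2$, every pair in $\mathcal C\times\mathcal Z$ has at most $B/8$ bad blocks. A good block estimates $L(w)-L(z)$ within $\lambda_0\|w-z\|_1$.

On this event, each pair $(w^\circ,z)$ is approved by all of its good blocks. By Lemma 3, the winner $\widehat w$ has score above $B/4$, except with probability $\xi/2$. Each pair $(\widehat w,z)$ is then approved by a good block, which implies $L(\widehat w)-L(z)\le\alpha$. Hence $\mathrm{err}(\widehat w)\le2\alpha$. Finally, $\lambda_0=O(\lambda(B))$. □

### B.2 Proof of the Lower Bound

Set $\zeta=\eta/100$.

**Lemma 6** (Short Lists). Suppose $d/k\ge(e/\zeta)^4$. Let $M=\lfloor(d/k)^{\zeta s/4}\rfloor$ and $K=\lceil4k/(\zeta s)\rceil$. There are $s$-subsets $\theta_1,\dots,\theta_M$ of $[d]$ such that, for every $k$-subset $S$, the set

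$$\mathrm{List}(S)=\{i:|\theta_i\cap S|\ge\zeta s\}$$

has at most $K$ elements.

*Proof.* Draw the sets independently and uniformly. For fixed $S$ and $i$,

$$\mathbb P(i\in\mathrm{List}(S))\le\binom s{\lceil\zeta s\rceil}\Big(\frac kd\Big)^{\lceil\zeta s\rceil}\le\Big(\frac{ek}{\zeta d}\Big)^{\zeta s}\le\Big(\frac kd\Big)^{3\zeta s/4}.$$

So $|\mathrm{List}(S)|\ge K$ has probability at most $\big(M(k/d)^{3\zeta s/4}\big)^K\le(k/d)^{2k}$. There are at most $(ed/k)^k$ choices of $S$, and $(ek/d)^k<1$. □

*Proof of Theorem 2.* Fix the sets of Lemma 6, and put

$$\rho=\zeta^2/K,\qquad m=\Big\lfloor\frac{\log M}{\log(1/\rho)}\Big\rfloor-1.$$

Then $M\rho^m\ge1/\rho$. The hypotheses give $m\ge1$ and $m=\Theta_\eta(H_0)$.

Let $q=\min\{1,m/(10n)\}$ without privacy, and let $q=\min\{1,m/(10n\epsilon)\}$ with privacy. Define $\beta$ by (2), so that $\beta\ge c_\eta\lambda(H)$. Put

$$\chi=\min\{k/(k-s),\,G/\beta\},\qquad b=\chi\beta.$$

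**Step 1: the loss.** A record is either $\bot$ or a set $A\subseteq[M]$. Let $\mathcal K_A$ be the convex hull of $0$ and the points $(b/\mu)\mathbf 1_{\theta_i}$ for $i\in A$. Define

$$F_A(w)=\max_{\|\varphi\|_\infty\le\beta}\Big\{\langle\varphi,w\rangle-\max_{y\in\mathcal K_A}\langle\varphi,y\rangle-\frac{\|\varphi\|^2}{2(\gamma-\mu)}\Big\}.$$

This is the conjugate of a $1/(\gamma-\mu)$-strongly convex function whose domain is a cube. Hence $F_A$ is convex and $(\gamma-\mu)$-smooth, and $\|\nabla F_A\|_\infty\le\beta$. It is nonnegative and vanishes on $\mathcal K_A$, so $\nabla F_A(0)=0$. Set

$$\ell(w,\bot)=\frac\mu2\|w\|^2-b\langle\mathbf 1,w\rangle,\qquad\ell(w,A)=\ell(w,\bot)+F_A(w)/q.$$

Let $\mathcal P$ be any distribution on subsets of $[M]$. Let $\mathcal D$ draw from $\mathcal P$ with probability $q$ and output $\bot$ otherwise. Then

$$L(w)=\ell(w,\bot)+\mathbb E_{A\sim\mathcal P}F_A(w).$$

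Assumption 1 holds, by (2) and because $b\le G$.

**Step 2: a good output must overlap the sets in the records.** Suppose some index $i^*$ belongs to $A$ almost surely under $\mathcal P$. Evaluating $L$ at $(b/\mu)\mathbf 1_{\theta_{i^*}}$ gives $L(w^*)\le-sb^2/(2\mu)$.

Let $w$ be supported in a $k$-set $S$, and put

$$u(S)=\mathbb P_{A\sim\mathcal P}\big(A\cap\mathrm{List}(S)\ne\emptyset\big).$$

Take $\varphi=\beta\mathbf 1_S$ in the definition of $F_A$. The expected value of $\max_{y\in\mathcal K_A}\langle\varphi,y\rangle$ is at most $sb\beta(\zeta+u(S))/\mu$. Minimizing over each coordinate in $S$ gives

$$L(w)\ge-\frac{k(b-\beta)^2}{2\mu}-\frac{k\beta^2}{2(\gamma-\mu)}-\frac{sb\beta}\mu\big(\zeta+u(S)\big).$$

With $r=k/s$, it follows that

$$\mathrm{err}(w)\ge\frac{s\beta^2}{2\mu}\Big[\chi^2-r(\chi-1)^2-\frac r{\kappa-1}-2\chi\big(\zeta+u(S)\big)\Big].\tag{4}$$

Since $(r-1)\chi\le r$, the first three terms in the bracket sum to

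$$2r\chi-(r-1)\chi^2-\frac{r\kappa}{\kappa-1}\ \ge\ r\Big(\chi-\frac\kappa{\kappa-1}\Big).$$

The right-hand side is at least $\eta\chi$ in both cases of the definition of $\chi$.

- If $\chi=r/(r-1)$, it equals $\chi(\kappa-r)/(\kappa-1)$, and $\kappa-r\ge\eta\kappa$.
- If $\chi=G/\beta$, then $\chi\ge2/\eta$. Also $(1-\eta)\kappa\ge1$ gives $\kappa/(\kappa-1)\le1/\eta$. So it is at least $\chi/2$.

By (4),

$$u(S)\le\frac\eta8\quad\Longrightarrow\quad\mathrm{err}(w)\ge\frac{\eta s\chi\beta^2}{4\mu}=\frac{\eta s\beta}{4\mu}\min\Big\{\frac k{k-s}\beta,\,G\Big\}.\tag{5}$$

From now on, let $S$ be the support of the output, padded to size $k$ by a fixed rule. We choose $\mathcal P$ at random so that, with probability at least $1/2$, an index $i^*$ as above exists and $u(S)\le\eta/8$. Averaging then yields a fixed $\mathcal P$ for which (5) proves the theorem.

**Step 3: learners without privacy.** Draw $i^*$ uniformly from $[M]$. Under $\mathcal P$, the set $A$ contains $i^*$ and contains each other index independently with probability $\rho$.

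By Markov's inequality, with probability at least $0.9$ the sample has at most $m$ records other than $\bot$. Condition on this event, which is independent of $i^*$. The output is then a function of $m$ independent draws $A_1,\dots,A_m$ from $\mathcal P$ and of independent randomness.

Given these draws, $i^*$ is uniform on $I=\bigcap_jA_j$. Since $|I|-1\sim\mathrm{Bin}(M-1,\rho^m)$,

$$\mathbb P(i^*\in\mathrm{List}(S))\le K\,\mathbb E\frac1{|I|}\le\frac K{M\rho^m}\le\zeta^2.$$

If $i^*\notin\mathrm{List}(S)$, then $u(S)\le K\rho=\zeta^2\le\eta/8$. The required event therefore has probability at least $0.9(1-\zeta^2)>1/2$.

**Step 4: private learners.** Draw $A_1,\dots,A_m$ independently, each containing every index independently with probability $\rho$. Let $\mathcal P$ be uniform on these $m$ sets. They share an index with probability at least $1-e^{-M\rho^m}\ge0.99$.

Fix $j$, and apply Lemma 4 to the indicator that $\mathrm{List}(S)$ meets $A_j$. For $X'$, replace $A_j$ by an independent copy. The output on $X'$ is independent of $A_j$, so its list meets $A_j$ with probability at most $K\rho=\zeta^2$. Averaging over the sets with Jensen's inequality, and then over $j$, gives

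$$\mathbb Eu(S)\le\sqrt2\,\zeta+2\delta/\epsilon\le4\zeta.$$

Thus $\mathbb P(u(S)>\eta/8)\le0.32$. The required event has probability at least $0.99-0.32>1/2$. □

## C Omitted Proofs in Section 5

### C.1 Proof of the Upper Bound

Call round $t$ *accurate* if $z_t$ is a best $s$-sparse approximation of $w_t-\widetilde g_t/\mu'$ for some $\widetilde g_t$ with $\|\widetilde g_t-\nabla L(w_t)\|_\infty\le\Lambda$.

Let $\nu_0$ be the point mass at $0$. Let $\nu_{t+1}$ be the mixture of $\nu_t$, with weight $1-\tau$, and the point mass at $z_t$, with weight $\tau$. Then $\nu_t$ is a distribution on $s$-sparse vectors with mean $w_t$. Define

$$V_t=\mathbb E_{z\sim\nu_t}\|z-w_t\|^2,\qquad\Phi_t=\mathrm{err}(w_t)+\frac{\mu-3\omega}2V_t.$$

**Lemma 7.** If round $t$ is accurate, then $\Phi_{t+1}\le(1-\tau)\Phi_t+2\tau s\Lambda^2/\omega$.

*Proof.* Write $w=w_t$, $z=z_t$ and $g=\nabla L(w)$. We have $V_{t+1}=(1-\tau)V_t+\tau(1-\tau)\|z-w\|^2$. Together with smoothness and $\gamma\tau=\omega$, this gives $\Phi_{t+1}\le(1-\tau)\Phi_t+\tau E$, where

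$$E=\mathrm{err}(w)+\langle g,z-w\rangle+\frac{\mu'-\omega}2\|z-w\|^2.$$

Accuracy and strong convexity give, respectively,

$$\langle\widetilde g_t,z-w\rangle+\frac{\mu'}2\|z-w\|^2\le\langle\widetilde g_t,w^*-w\rangle+\frac{\mu'}2\|w^*-w\|^2,$$

$$\mathrm{err}(w)+\langle g,w^*-w\rangle+\frac{\mu'}2\|w^*-w\|^2\le-\frac\omega2\|w^*-w\|^2.$$

Combining the two inequalities,

$$\begin{aligned}E&\le\langle g-\widetilde g_t,z-w^*\rangle-\frac\omega2\big(\|z-w\|^2+\|w^*-w\|^2\big)\\&\le\Lambda\sqrt{2s}\,\|z-w^*\|-\frac\omega4\|z-w^*\|^2\ \le\ \frac{2s\Lambda^2}\omega.\qquad\square\end{aligned}$$

**Lemma 8** (Sparsification). Let $z$ be a random $s$-sparse vector with mean $w$, and let $V=\mathbb E\|z-w\|^2$. There is a random $k$-sparse vector $y$, supported in $\mathrm{supp}(w)$, with

$$\mathbb Ey=w,\qquad\mathbb E\|y-w\|^2\le\frac skV,\qquad\mathbb E\|y-w\|_1\le2\sqrt{sV}.$$

*Proof.* All sums run over $\mathrm{supp}(w)$. Let $\pi_j=\mathbb P(z_j\ne0)$. By Cauchy–Schwarz, $w_j^2\le\pi_j\,\mathbb Ez_j^2$. Hence

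$$\sum_j\pi_j\le s,\qquad\sum_jw_j^2(1/\pi_j-1)\le V.\tag{6}$$

Let $r=k/s$ and $\pi'_j=r\pi_j/(1+(r-1)\pi_j)$. Then

$$\pi_j\le\pi'_j\le1,\qquad\sum_j\pi'_j\le k,\qquad\frac1{\pi'_j}-1=\frac1r\Big(\frac1{\pi_j}-1\Big).$$

The polytope $\{\pi\in[0,1]^d:\sum_j\pi_j\le k\}$ has integral vertices. So some random set of size at most $k$ has inclusion probabilities $\pi'_j$. Put $y_j=w_j/\pi'_j$ on this set and $y_j=0$ elsewhere. The first claim is immediate, and the second follows from (6). For the third, Cauchy–Schwarz and (6) give

$$\mathbb E\|y-w\|_1=2\sum_j|w_j|(1-\pi'_j)\le2\sum_j|w_j|\sqrt{1-\pi_j}\le2\sqrt{sV}.\qquad\square$$

*Proof of Theorem 3.* **Privacy.** Each record lies in one part, and each part is used in at most $s$ votes. All other steps depend on that part only through the outcomes of those votes. Lemma 1 gives $(\epsilon,\delta)$-DP.

**The estimates are accurate.** Consider a call of Algorithm 2 at $w=w_t$, and suppose all earlier rounds were accurate. Put $y=\mu'w-\nabla L(w)$.

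By (1), Lemma 7 and $\Lambda\le120G$,

$$L(w)-L(0)\le\Phi_t=O\big(sG^2/(\eta\mu)\big).$$

Also $L(w)-L(0)\ge\frac\mu2\|w\|^2-\sqrt d\,G\|w\|$. Hence $\|w\|=O(\sqrt{d/\eta}\,G/\mu)$, and $\|y\|_\infty\le G+2\gamma\|w\|\le U$.

The current part of the data is independent of $w$. By Lemma 2, except with probability $de^{-B/100}$, each coordinate $j$ has $|y^i_j-y_j|\le\lambda_0$ in all but at most $B/8$ blocks. Without privacy, every median is then within $\lambda_0$ of $y_j$, which suffices.

With privacy, consider one vote. Let $j$ maximize $|y_j|$ over the current set $I$, and let $a$ be a grid point within $\lambda_0$ of $y_j$. Every block that is good for both $j$ and $j'$ approves $(j,a)$ against $j'$. So this candidate has score at least $3B/4$.

Outside the failure event of Lemma 3, the winner $(j,a)$ is approved against each $j'$ by a block that is good for both coordinates. Therefore

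$$|y_j-a|\le\Lambda,\qquad|y_{j'}|\le|a|+\Lambda\quad\text{for all }j'\in I.$$

Define $\widetilde y_j=c_j$ on the selected coordinates, and $\widetilde y_j=\mathrm{sign}(y_j)(|y_j|-\Lambda)_+$ on the others. Then $\|\widetilde y-y\|_\infty\le\Lambda$. In Step 1 of Algorithm 3, the returned vector is a best $s$-sparse approximation of $\widetilde y$. So the round is accurate with $\widetilde g_t=\mu'w-\widetilde y$. In Step 2, every coordinate of $I$ is selected, so $\widetilde g$ is within $\Lambda$ of $\nabla L(w_T)$ on $I$.

By induction and the choice of $B$, all these events hold together with probability at least $1-\xi$.

**The error.** By Lemma 7, (1) and the choice of $T$,

$$\Phi_T\le\frac s{2\mu}\Big(\frac\sigma n\Big)^2+\frac{2s\Lambda^2}\omega.$$

Smoothness gives $L(\widehat w)\le L(w_T)+Q(\widehat w)$. Compare $\widehat w$ with the random vector that Lemma 8 produces from $\nu_T$:

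$$Q(\widehat w)\le\frac{\gamma s}{2k}V_T+2\Lambda\sqrt{sV_T}\le\frac12\Big(\frac{\gamma s}k+\omega\Big)V_T+\frac{2s\Lambda^2}\omega.$$

The hypothesis on $k$ gives $\gamma s/k\le\mu/(1+\eta)\le\mu-4\omega$. Hence

$$\mathrm{err}(\widehat w)\le\Phi_T+\frac{2s\Lambda^2}\omega=O\Big(\frac{s\Lambda^2}{\eta\mu}\Big).$$

Finally, $\Lambda=O(\lambda(TB))$. □

### C.2 Proof of the Lower Bound and the Main Theorem

*Proof of Theorem 4.* A record is $\bot=0$ with probability $1-q$. Otherwise it is a vector in $\{\pm1\}^s$, placed on the first $s$ coordinates, with conditional mean $\bar x$. With $\beta$ as in (2), take

$$\ell(w,x)=\frac\mu2\|w\|^2-\frac\beta q\langle x,w\rangle.$$

Assumption 1 holds, and $\mathrm{err}(w)=\frac{\beta^2}{2\mu}\|\mu w/\beta-\bar x\|^2$.

Suppose a learner has error at most $s\beta^2/(200\mu)$ with probability $0.99$ on all these distributions. Let $y$ consist of the first $s$ coordinates of $\mu\widehat w/\beta$, clipped to $[-1,1]$. Then $\|y-\bar x\|\le\sqrt s/10$ with probability $0.99$. In each model we choose $q=\Theta(\min\{1,H/n\})$ and derive a contradiction.

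**No privacy.** Take $q=1/(10n)$ and $\bar x=\pm\mathbf 1$. With probability at least $0.9$ all records are zero. So the learner cannot succeed for both signs.

**Pure DP.** Take $q=\min\{1,s/(1000n\epsilon)\}$. By the Gilbert–Varshamov bound, there are at least $\max\{2,e^{s/8}\}$ sign vectors $\bar x$ at pairwise Hamming distance at least $s/4$. Their success regions are disjoint.

With probability at least $0.9$, there are at most $s/(100\epsilon)$ nonzero records. By group privacy, the output on the all-zero dataset lies in each success region with probability at least $0.89e^{-s/100}$. These probabilities sum to more than one.

**Approximate DP.** Use Lemma 4 with $m=\max\{1,\lfloor\sqrt s/20\rfloor\}$. If $s<400$, take $X=(\mathbf 1)$ and $X'=(-\mathbf 1)$, and let $f$ indicate success for $\mathbf 1$. This gives $0.99\le\sqrt{0.02}+0.2$, which is false.

Otherwise, draw $\pi$ uniformly from $[-1,1]^s$. Draw $x_1,\dots,x_m$ with independent sign coordinates and mean $\pi$, so that $\bar x=\frac1m\sum_ix_i$. Let $\psi_j(t)=\mathbb E[y_j\mid\pi_j=t]$. Differentiating the likelihood gives

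$$\mathbb E\Big[y_j\sum_i(x_{ij}-\pi_j)\ \Big|\ \pi_j=t\Big]=(1-t^2)\psi_j'(t).$$

Integration by parts yields $\sum_i\mathbb E\langle y,x_i-\pi\rangle=2\,\mathbb E\langle y,\pi\rangle$. Therefore

$$\mathbb E\langle y,\bar x\rangle=\Big(\frac12+\frac1m\Big)\sum_i\mathbb E\langle y,x_i-\pi\rangle.$$

The statistic $|\langle y,x_i-\pi\rangle|$ is at most $2s$. Its second moment is at most $s$ when $y$ is computed with $x_i$ replaced by a fresh draw. By Lemma 4,

$$\mathbb E\langle y,\bar x\rangle\le\frac{3m}2\big(\sqrt{2s}+4s\delta/\epsilon\big)\le0.14s.$$

On the other hand, accuracy gives

$$\mathbb E\langle y,\bar x\rangle\ge\mathbb E\|\bar x\|^2-\sqrt s\,\mathbb E\|y-\bar x\|\ge s/3-0.12s>0.2s.\qquad\square$$

*Proof of Theorem 5.* For item 1, combine Theorems 1 and 2, using $\Gamma\le\kappa k/(k-s)$. The non-private upper bound is the case $\epsilon=1$ of Theorem 1.

For item 2, the lower bounds are those of Theorem 4. The upper bounds without privacy and under approximate DP are those of Theorem 3. Under pure DP, use Theorem 1, where now $\Gamma\le1+1/\eta$. □

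## D Proofs in Section 6

*Proof of Theorem 6.* The inequalities $|\langle g,w\rangle|\le\|g\|_\infty\|w\|_1$ and $\|w\|_1\le\sqrt{\|w\|_0}\,\|w\|$ hold for matrices, and rank is subadditive. So (1) and Lemma 7 are unchanged. We give every other step that changes.

**Upper bound in item 1.** Here $k'=2s$, so Lemma 5 applies with $\widehat\Delta=\Delta$. The matrices of rank at most $2s$ in a Frobenius ball of radius $2R$ have an $h$-net of logarithmic size $O(sd\log(R/h))$ [Candès and Plan, 2011, Lemma 3.1]. The proof of Theorem 1 then applies with $B=\widetilde O(sd/\epsilon)$.

**Lower bound in item 1.** In the proof of Theorem 2, make three substitutions:

- Replace $\mathbf 1$ by the identity matrix.
- Replace $\mathbf 1_{\theta_i}$ by an orthogonal projector $P_i$ of rank $s$.
- Replace $\mathbf 1_S$ by a rank-$k$ orthogonal projector $P$ whose range contains the columns of the output.

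Then $\mathrm{tr}(w)=\langle P,w\rangle$, $\|P\|^2=k$ and $\|P\|_\infty=1$. So Steps 1–4 apply with $\mathrm{List}(P)=\{i:\langle P,P_i\rangle\ge\zeta s\}$. It remains to replace Lemma 6.

Put $\zeta'=\zeta^2s/(2k)$, and fix a rank-$s$ projector $P_0$. For a Haar-random $O\in SO(d)$, the function $O\mapsto\|P_0OP_0\|$ is $1$-Lipschitz. Its mean is at most $s/\sqrt d$, which is at most $\sqrt{\zeta's}/2$ once $d\ge4s/\zeta'$. A $1$-Lipschitz function on $SO(d)$ exceeds its mean by $t$ with probability at most $e^{-cdt^2}$ [Meckes, 2019, Chapter 5]. Hence two independent random rank-$s$ projectors have inner product above $\zeta's$ with probability at most $e^{-c\zeta'sd/4}$.

By a union bound, there are $M=\lfloor e^{c\zeta'sd/8}\rfloor$ projectors with pairwise inner products at most $\zeta's$. If a list has $t$ elements, then

$$\zeta st\le\Big\langle P,\sum_{i\in\mathrm{List}(P)}P_i\Big\rangle\le\sqrt k\,\sqrt{ts+t^2\zeta's}.$$

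This gives $t\le K:=2k/(\zeta^2s)$. With these values of $M$ and $K$ we have $m=\Theta_{\kappa,\eta}(sd)$, as required.

**Upper bound in item 2.** For fixed matrices $Y_i$ and independent uniform signs $e_i$,

$$\mathbb E\Big\|\sum_ie_iY_i\Big\|_\infty\le\Big(2\log(2d)\sum_i\|Y_i\|_\infty^2\Big)^{1/2}$$

[Tropp, 2015, Theorem 4.1.1]. By symmetrization and $p\le2$, a block gradient therefore has expected operator-norm error $O(\sigma\sqrt{\log(2d)}\,N^{-v/p})$.

Among $O(\log(T/\xi))$ block gradients, choose the one with the smallest median operator-norm distance to all of them. By Markov's and Hoeffding's inequalities, with probability at least $1-\xi/(2T)$ its error is at most $\Lambda=C\sigma\sqrt{\log(2d)}\,N^{-v/p}$. Use such estimates for each $\widetilde g_t$ and for $\widetilde g$, and compute $z_t$ by truncated singular value decomposition.

For the last step, write $w_T=\sum_jw_j\,u_j{u'_j}^{\top}$ in singular value form. For $z\sim\nu_T$, let $P_z$ project onto the columns of $z$, and put $\pi_j=\mathbb E\|P_zu_j\|^2$. Then $\pi_j\le1$ and $\sum_j\pi_j\le s$. Moreover,

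$$w_j^2=\big(\mathbb E\,u_j^\top zu'_j\big)^2\le\pi_j\,\mathbb E\|zu'_j\|^2.$$

Thus (6) holds for the singular values, and the proof of Lemma 8 applies in this basis. Minimize $Q$ over the matrices $\sum_jy_ju_j{u'_j}^{\top}$ with at most $k$ nonzero coefficients. The error calculation of Theorem 3 is then unchanged.

**Lower bound in item 2.** Place the non-private instance of Theorem 4 on the diagonal. Its informative records have operator norm one, so (2) gives the required moment bound. □
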